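# Energy-Distortion Metrics for Arbitrary Gaussian Sensor Networks with Unlimited Bandwidth

Claude

*Autonomous unpublished manuscript*

*Abstract*—A vehicle that gathers data from battery-powered sensors needs to know the least distortion that any code can deliver at each place it may visit. This paper studies that question for a Gaussian source, observed in independent Gaussian noises and sent over a Gaussian multiple-access channel with unlimited bandwidth and no feedback. For a receiver at one position, an explicit concave program is shown to give the optimal source distortion within a factor $C_\epsilon$, at the price of a factor $1+\epsilon$ in energy. The constant depends only on $\epsilon$, and not on the number of sensors, their sensing qualities, their channel gains or their energies. The converse rests on a new restriction: when a source is estimated more finely than the individual sensors can see it, only sensors of comparable sensing quality add coherently. Field reconstruction is characterized in the same way, with a factor $2+\epsilon$ in energy. Finally, the source reconstruction result is extended to tours of several stops, with one additional logarithmic factor in distortion. This determines the distortion exponent of every tour, uniformly over all networks.

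## I. INTRODUCTION

In many monitoring applications, sensors store their measurements until an autonomous vehicle (AV) comes to collect them. The route of the AV fixes the channel gains, and hence the accuracy that the sensor batteries can buy. A path planner therefore needs a metric that maps gains and energies to distortion. Akyol and Mitra [1] proposed such metrics for Gaussian sensor networks, for both source reconstruction (SR) and field reconstruction (FR). Their upper bounds use the amplify-and-forward (AF) scheme, and their lower bounds use data processing and maximal correlation. In their experiments the two kinds of bounds can send the AV to different places, and the true metric was left unknown.

In this paper, we approximate the true metric for every network of this type, in the regime where energy is scarce and channel uses are not. This regime describes an AV that may dwell at its stops. It differs from the setting of [1], which allows one channel use per source sample. Our lower bounds on distortion also hold in that setting, but our codes need more bandwidth.

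Consider two sensors as a motivating example. The first has sensing signal-to-noise ratio (SNR) $s$ and a perfect link. The second sees the source perfectly, but only energy $a^2$ per sample reaches the AV from it. AF attains an inverse distortion of $1+s+a^2$, while coding with side information attains $(1+s)e^{a^2}$. With many sensors, two further effects appear. Good sensors can agree on digits of the source and send them coherently, and poor sensors can average out their noise over the air. A valid metric has to combine all three effects, over an unbounded range of sensing qualities.

With matched bandwidth, AF is exactly optimal for symmetric networks [2], and for networks that satisfy certain matching conditions [3]. Optimal linear schemes were found in [4], and several schemes for unequal channels were compared in [5]. Energy-distortion tradeoffs with unlimited bandwidth were studied for two sources in [6]. The closest work is [7], which gives cut-set lower bounds and hybrid digital-analog upper bounds for identical sensors. To our knowledge, no earlier pair of bounds matches within constants that are uniform over asymmetric networks.

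Several of our tools are known. The codes combine pulse-position modulation [8], type-based multiple access [9], and layers of common messages [10]. The converse uses the Hermite expansion that underlies the Gaussian case of Witsenhausen's lemma [11], the Efron–Stein decomposition [12], a square function of Littlewood–Paley type [13], and standard relations between Fisher information and mutual information [14], [15].

The contributions of this paper are as follows:

- For one AV position and unlimited bandwidth, we characterize the SR distortion within a constant factor and a factor $1+\epsilon$ in energy, under individual or weighted sum-energy constraints. The constant is universal, and we do not try to make it small.
- We prove that sensors whose SNRs lie in different ranges add only noncoherently when they refine the estimate beyond their own accuracy. Feedback removes this restriction, and can reduce the distortion by a factor of order $\log M$ with $M$ sensors.
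- For one position, we characterize the FR distortion within a constant factor and a factor $2+\epsilon$ in energy.
- For tours fixed in advance, we determine the SR distortion exponent. A planner that maximizes our metric is thus asymptotically optimal, in exponent, among all feasible tours and all codes.

Section II describes the model. Section III derives the metrics, and Section IV applies them to tours. Section V concludes. The auxiliary lemmas are in the appendices.

## II. COMMUNICATION MODEL

### A. Notation

Logarithms are natural unless a base is shown. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For random vectors or matrices, $\langle A,B\rangle=\mathbb E\,\mathrm{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. A set used as a subscript denotes a sum, as in $X_{\mathcal M}=\sum_{m\in\mathcal M}X_m$. The letter $C$ denotes a positive constant that depends only on $\epsilon$ and may change from line to line.

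### B. Problem Definition

The source block is $S\sim\mathcal N(0,I_N)$. Sensor $m\in\{1,\dots,M\}$ observes

$$U_m=\beta_mS+W_m,\qquad \beta_m>0,$$

and sends $X_m=g_m(U_m)\in\mathbb R^n$, subject to $\|X_m\|^2\le NE_m$. The AV receives

$$Y=\sum_{m=1}^M\alpha_mX_m+Z,\qquad \alpha_m\ge0 .$$

The vectors $S,W_1,\dots,W_M,Z$ are independent and standard Gaussian. All parameters are known to all nodes, and there is no feedback. We write

$$s_m=\beta_m^2,\qquad a_m=\alpha_m\sqrt{E_m}.$$

The SR metric $J_S(\boldsymbol E)$ is the infimum of $\|S-\hat S\|^2/N$ over all $N$, all $n$, all encoders and all decoders. For weights $\gamma_m\ge0$, the FR metric $J_F(\boldsymbol E)$ is the corresponding infimum of $\sum_m\gamma_mD_m$, where $D_m=\|U_m-\hat U_m\|^2/N$. For weights $r_m>0$, we let $J_S(E_T)$ be the infimum of $J_S(\boldsymbol E)$ subject to $\sum_mr_mE_m\le E_T$.

## III. DISTORTION METRICS

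### A. Source Reconstruction

Group the sensors into *classes* by sensing SNR:

$$\mathcal C_0=\{m:s_m\le1\},\qquad \mathcal C_c=\{m:4^{c-1}<s_m\le4^c\}\quad(c\ge1).$$

Let $\mathcal H_j=\{m:s_m>4^j\}$. For $c,j\ge0$, define

$$\Phi_c=\max_{0\le t_m\le a_m}\frac{\big(\sum_{m\in\mathcal C_c}\beta_mt_m\big)^2}{1+\sum_{m\in\mathcal C_c}t_m^2},\qquad Q_j=4^j+\sum_{c\le j}\Phi_c. \tag{1}$$

Thus $\Phi_c$ is the output SNR of AF within class $c$, computed as if the source component of $U_m$ cost no energy.

A *split* is an array $e_{ml}\ge0$, $l\ge0$, with $\sum_le_{ml}\le E_m$ and $e_{ml}=0$ for $m\notin\mathcal H_l$. The coherent energy of *layer* $l$ is

$$V_l=\Big(\sum_{m\in\mathcal H_l}\alpha_m\sqrt{e_{ml}}\Big)^2. \tag{2}$$

The metric is

$$\Gamma(\boldsymbol E)=\max_{\text{splits}}\ \min_{j\ge0}\ Q_j\exp\Big(\sum_{l\ge j}V_l\Big). \tag{3}$$

In (3), $Q_j$ is the precision supplied by the sensors of SNR at most $4^j$, and the exponential is the gain supplied by the better sensors. Only finitely many $j$ and $l$ matter, and each $V_l$ is concave in the split. Hence $\log\Gamma$ is the value of a finite concave program.

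**Theorem 1.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all $M$, $\boldsymbol\alpha$, $\boldsymbol\beta$ and $\boldsymbol E$,*

$$\frac1{C_\epsilon\,\Gamma((1+\epsilon)\boldsymbol E)}\le J_S(\boldsymbol E)\le\frac{C_\epsilon}{\Gamma(\boldsymbol E/(1+\epsilon))}. \tag{4}$$

*Proof:* Let $\eta\in(0,1/10]$ be small enough in terms of $\epsilon$.

**Lower bound.** Fix a code with distortion $D$. Absorb $\alpha_m$ into $X_m$, so that $\|X_m\|^2\le Na_m^2$, and put $\mu_m(S)=\mathbb E[X_m|S]$.

*Step 1: One inequality for each level.* Lemma 1 (Appendix A) divides each class into sets $\mathcal A_c$ and $\mathcal B_c$, with $s_{\mathcal A_c}\le4\Phi_c$. Write $\mathcal A_{\le j}$ and $\mathcal B_{\le j}$ for their unions over $c\le j$.

Let $B(t)$ be an independent Brownian motion in $\mathbb R^N$. Let $\mathcal G_j$ be the $\sigma$-field generated by

$$\{tS+B(t):t\le Q_j\}\quad\text{and}\quad\{U_m:m\in\mathcal A_{\le j}\},$$

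and write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal G_j]$. These fields increase with $j$. Given $\mathcal G_j$, the source is Gaussian with covariance $I_N/q_j$, where

$$q_j=1+Q_j+s_{\mathcal A_{\le j}}\in[Q_j,6Q_j].$$

The Gaussian Poincaré inequality and Lemma 2(a) (Appendix B) give

$$\|(1-\mathbb E_j)\mu_{\mathcal M}\|^2\le\|\nabla\mu_{\mathcal M}\|^2/q_j\le64N\qquad\text{for all }\mathcal M\subseteq\mathcal B_{\le j}. \tag{5}$$

Write $Z=Z_1+Z_2$, with independent parts of variances $\eta$ and $1-\eta$. Given $\mathcal G_j$, the output $Y$ is determined by $X_{\mathcal B_{\le j}}+Z_1$ and $X_{\mathcal H_j}+Z_2$. These two vectors are independent given $(S,\mathcal G_j)$, so their joint information about $S$ is at most the sum of their separate informations.

By Lemma 3 (Appendix C), the first vector carries at most $CN$ nats given $\mathcal G_j$. By the Gaussian capacity bound, the second carries at most $\|(1-\mathbb E_j)X_{\mathcal H_j}\|^2/(2(1-\eta))$ nats. We also have $N\log(1/D)\le2I(S;Y)$ and $2I(S;\mathcal G_j)=N\log q_j$. Therefore

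$$\kappa_j:=\log\frac1{DQ_j}\le\frac{\|(1-\mathbb E_j)X_{\mathcal H_j}\|^2}{(1-\eta)N}+C. \tag{6}$$

*Step 2: A split that serves all levels.* The numbers $\kappa_j$ decrease to $-\infty$. For each integer $i\ge1$ with $i^3\le\kappa_0$, let

$$j_i=\max\{j:\kappa_j\ge i^3\}.$$

Then $j_1\ge j_2\ge\cdots$. Put $\mathcal D_1=\mathcal H_{j_1}$ and $\mathcal D_i=\mathcal H_{j_i}\setminus\mathcal H_{j_{i-1}}$ for $i\ge2$. For $m\in\mathcal H_{j_i}$, define

$$X_m^i=\begin{cases}(1-\mathbb E_{j_i})X_m,&m\in\mathcal D_i,\\ (\mathbb E_{j_{i-1}}-\mathbb E_{j_i})X_m,&\text{otherwise.}\end{cases}$$

For fixed $m$, these are orthogonal pieces of $X_m$. They vanish when $j_i=j_{i-1}$. Hence $\alpha_m^2e_{ml}=N^{-1}\sum_{i:j_i=l}\|X_m^i\|^2$ defines a split. With $\Delta_i=\sum_mX_m^i$, the triangle inequality gives

$$\sum_{k\le i}\|\Delta_k\|^2\le N\sum_{l\ge j_i}V_l. \tag{7}$$

Let $\xi_i=(1-\mathbb E_{j_i})X_{\mathcal H_{j_i}}$. Then $\xi_1=\Delta_1$ and $\xi_i=\Delta_i+\xi_{i-1}$. We bound the cross term $\langle\Delta_i,\xi_{i-1}\rangle$.

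The vector $\xi_{i-1}$ is orthogonal to everything that is $\mathcal G_{j_{i-1}}$-measurable. This includes $X_m$ for $m\in\mathcal D_i\cap\mathcal A_{\le j_{i-1}}$. The remaining sensors of $\mathcal D_i$ form a set $\mathcal M\subseteq\mathcal B_{\le j_{i-1}}$. For these, $X_m-\mu_m$ is orthogonal to $\xi_{i-1}$, because $\xi_{i-1}$ does not involve $W_m$. Thus, by (5),

$$\langle\Delta_i,\xi_{i-1}\rangle=\langle(1-\mathbb E_{j_{i-1}})\mu_{\mathcal M},\xi_{i-1}\rangle\le8\sqrt N\,\|\xi_{i-1}\|.$$

It follows that $\|\xi_i\|^2\le\|\Delta_i\|^2+(\|\xi_{i-1}\|+8\sqrt N)^2$. By induction and (7),

$$\frac{\|\xi_i\|}{\sqrt N}\le\Big(\sum_{l\ge j_i}V_l\Big)^{1/2}+8i. \tag{8}$$

Now take any $j$ with $\kappa_j\ge1$, and let $i=\lfloor\kappa_j^{1/3}\rfloor$. Then $j\le j_i$ and $\kappa_j\le i^3+7i^2\le\kappa_{j_i}+7i^2$. Applying (6) at $j_i$, and then (8), we obtain

$$\kappa_j\le\frac{1+\eta}{1-\eta}\sum_{l\ge j}V_l+C\kappa_j^{2/3}.$$

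Since $C\kappa^{2/3}\le\eta\kappa+C'$ for a constant $C'$, this gives

$$\kappa_j\le(1+\epsilon)\sum_{l\ge j}V_l+C.$$

The last inequality is trivial when $\kappa_j<1$, so it holds for all $j$. Each $V_l$ is homogeneous of degree one in the split, and $Q_j$ is nondecreasing in the energies. Hence $1/D\le C\,\Gamma((1+\epsilon)\boldsymbol E)$.

**Upper bound.** Fix a split that attains $\Gamma=\Gamma(\boldsymbol E)$. We construct a code with block length $N=\lceil4/\eta^3\rceil$, energies $(1+\epsilon)\boldsymbol E$, and distortion at most $C/\Gamma$.

For $v\in\mathbb R^k$, let the *pulse* $\psi_\sigma(v)$ be the function $y\mapsto e^{-|y-v|^2/\sigma^2}$, scaled to unit norm in $L^2(\mathbb R^k)$. Pulses have inner products

$$\psi_\sigma(v)\cdot\psi_\sigma(v')=e^{-|v-v'|^2/(2\sigma^2)}.$$

A pulse is sent through its coefficients in an orthonormal basis, on a countable set of channel uses that we call a subchannel. By martingale convergence, finitely many channel uses approach the same minimum mean squared error, so this entails no loss. Put $\tilde U_m=U_m/\beta_m$.

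*Step 1: Stages.* Define

$$u_i=2(1+\eta)^i,\qquad p_i=\Gamma e^{-u_i},\qquad\delta_i=u_i^2/\sqrt{p_i}.$$

Let $i^*$ be the first index $i\ge0$ with $p_i<u_i^2$. The decoder starts from $\hat S_{i^*}=0$. For $i=i^*-1,\dots,0$, stage $i$ selects a point $\hat S_i$ with $|\hat S_i-\hat S_{i+1}|_\infty\le2\delta_{i+1}$. Let $\Omega_i$ be the event $|\hat S_i-S|_\infty\le\delta_i$. We will show that

$$\Pr(\Omega_{i+1}\setminus\Omega_i)\le Ce^{-2u_i}. \tag{9}$$

This suffices. The $\delta_i$ grow at least geometrically. So if the first failure occurs at stage $i$, the final error is at most $C\delta_{i+1}$. If $\Omega_{i^*}$ itself fails, the error is at most $C|S|_\infty$. Since $\delta_{i^*}>u_{i^*}$ and $\Gamma<u_{i^*}^2e^{u_{i^*}}$, the distortion is at most

$$\delta_0^2+C\sum_i\delta_{i+1}^2e^{-2u_i}+Ce^{-\delta_{i^*}^2/4}\le C/\Gamma .$$

For $i<i^*$, let $j(i)$ be the least $j$ with $Q_j>p_i$. Call stage $i$ *analog* if $4^{j(i)}\le p_i/u_i^2$, and *digital* otherwise. A digital stage has $j(i)\ge1$, because $p_i\ge u_i^2$.

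*Step 2: Analog stages.* Let $t_m$ attain the maxima in (1). Each class has one subchannel per source coordinate. On it, sensor $m\in\mathcal C_c$ transmits so that its received signal is

$$\sqrt\eta\,t_mU_m\quad(c=0),\qquad\sqrt\eta\,t_m\psi_{2^{-c}}(\tilde U_m)\quad(c\ge1), \tag{10}$$

where $U_m$ and $\tilde U_m$ stand for that coordinate. This costs energy at most $2\eta E_m$. All analog stages use these same signals.

At an analog stage, put $j=j(i)$ and $h=u_i/\sqrt{p_i}$. Then $h\le2^{-j}$ and $\sum_{c\le j}\Phi_c\ge p_i/2$. In each coordinate, the decoder maximizes the score of Lemma 4 (Appendix D) over the points of $h\mathbb Z$ within $2\delta_{i+1}$ of the previous estimate.

On $\Omega_{i+1}$, these candidates include the grid point $z_0$ nearest to the true value. They all lie among the at most $Ce^{u_i}$ grid points within $3\delta_{i+1}$ of the true value. By Lemma 4, each such point at distance at least $2h$ from $z_0$ matches or beats $z_0$ with probability at most $e^{-u_i^2/C}$. If none does, the error is at most $3h/2\le\delta_i$. A union bound gives (9).

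*Step 3: Energy for the digital stages.* At a digital stage, put $l_i=j(i)-1$. Then $Q_{l_i}\le p_i$, so (3) gives $\sum_{l\ge l_i}V_l\ge u_i$. Let

$$b_i=u_i-u_{i-1}=\eta u_i/(1+\eta).$$

The levels $l_i$ are nonincreasing in $i$, and $\sum_{0\le k\le i}b_k\le u_i$. Treating the digital stages in increasing order of $i$, we can therefore choose fractions $\vartheta_{li}\ge0$ with

$$\sum_i\vartheta_{li}\le1,\qquad\vartheta_{li}=0\ \text{ for }l<l_i,\qquad\sum_l\vartheta_{li}V_l=b_i.$$

Put $e_m^i=\sum_l\vartheta_{li}e_{ml}$. Then $\sum_ie_m^i\le E_m$, and Minkowski's inequality gives

$$\Big(\sum_m\alpha_m\sqrt{e_m^i}\Big)^2\ge b_i. \tag{11}$$

Scale these energies down so that equality holds. Every sensor with $e_m^i>0$ belongs to $\mathcal H_{l_i}$, and so satisfies $s_m\delta_i^2\ge u_i^2/4$.

*Step 4: Digital stages.* Let $\sigma=\eta\delta_i$ and $\chi=(1+\eta)/(1-5\eta)$. On a subchannel reserved for stage $i$, sensor $m$ sends

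$$\chi\sqrt{Ne_m^i}\;\psi_\sigma(\tilde U_m),\qquad\tilde U_m\in\mathbb R^N.$$

The received amplitudes sum to $\Theta=\chi\sqrt{Nb_i}$. The decoder maximizes the inner product of the output with $\psi_\sigma(z)$. It searches over the points $z\in(\eta\sigma/\sqrt N)\mathbb Z^N$ with $|z-\hat S_{i+1}|_\infty\le2\delta_{i+1}$.

Call a sensor *bad* if $|\tilde U_m-S|>\eta\sigma/2$. For a transmitting sensor, this requires $|W_m|>\eta^2u_i/4$, which has probability at most $Ce^{-2u_i}$. By Markov's inequality, the bad sensors carry at most a fraction $\eta$ of $\Theta$, except with probability $Ce^{-2u_i}$. Outside this exceptional event, the noiseless scores satisfy two bounds:

- The grid point nearest to $S$ scores at least $(1-\eta)e^{-\eta^2/2}\Theta\ge(1-2\eta)\Theta$.
- Every $z$ with $|z-S|>\delta_i$ scores at most $(\eta+e^{-1/(8\eta^2)})\Theta\le2\eta\Theta$.

The channel noise adds a standard Gaussian variable to each score. On $\Omega_{i+1}$, the candidates include the grid point nearest to $S$. They lie among the at most $Ce^{N\eta u_i/2}$ grid points within $3\delta_{i+1}$ of $S$ in maximum norm. Comparing all scores with the threshold $(1-3\eta)\Theta$ bounds the remaining failure probability by

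$$e^{-\eta^2\Theta^2/2}+Ce^{N\eta u_i/2}e^{-(1-5\eta)^2\Theta^2/2}\le e^{-N\eta^3u_i/2}+Ce^{-N\eta^2u_i/2}.$$

Our choice of $N$ now gives (9). The total energy of sensor $m$ is at most $(\chi^2+2\eta)E_m\le(1+\epsilon)E_m$. ∎

**Remark 1.** *The lower bound holds for each $N$ and $n$, including the case $n=N$ of [1]. The block length in the upper bound depends only on $\epsilon$.*

Next, we optimize the energy allocation. Let $\omega_m=\alpha_m^2/r_m$, and define

$$\Gamma(E_T)=\max_{x,y}\ \min_{j\ge0}\Big(4^j+\sum_{c\le j}\sum_{m\in\mathcal C_c}\frac{s_m\omega_mx_c}{1+\omega_mx_c}\Big)\exp\Big(\sum_{l\ge j}\omega_{\mathcal H_l}\,y_l\Big).$$

The maximum is over $x_c,y_l\ge0$ with $\sum_cx_c\le E_T$ and $\sum_ly_l\le E_T$.

**Theorem 2.** *The bounds (4) hold with $E_T$ in place of $\boldsymbol E$, for all weights $r_m>0$, with a constant that depends only on $\epsilon$.*

*Proof:* Suppose that class $c$ has weighted energy $x_c$. By the Cauchy–Schwarz inequality, as in [4], the largest possible $\Phi_c$ is $\sum_{m\in\mathcal C_c}s_m\omega_mx_c/(1+\omega_mx_c)$. Likewise, weighted energy $y_l$ gives a largest $V_l$ of $\omega_{\mathcal H_l}y_l$. Hence $\Gamma(\boldsymbol E)\le\Gamma(E_T)$ for every feasible $\boldsymbol E$.

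Conversely, take optimal $x$ and $y$. Add $\epsilon$ times the optimal class allocations to the optimal layer allocations. The resulting $\boldsymbol E$ has weighted sum at most $(1+\epsilon)E_T$. Each $\Phi_c$ retains at least a fraction $\epsilon$ of its value, so $\Gamma(\boldsymbol E)\ge\epsilon\,\Gamma(E_T)$. Apply Theorem 1 and rename $\epsilon$. ∎

In (1), amplitudes add within a class, but only the SNRs $\Phi_c$ add across classes. The next result shows that this distinction is real, and that no converse which remains valid under feedback can prove Theorem 1.

**Proposition 1.** *There is a sequence of networks and energies, with $M\to\infty$, in which one noiseless broadcast from the AV reduces the optimal SR distortion by a factor of order at least $\log M$.*

*Proof:* For $c=1,\dots,K$, take $k_c=4^{2K-c}$ sensors with $s_m=4^c$ and $a_m^2=1/(Kk_c)$. Then $\log M$ is of order $K$, and $\Phi_c\le16^K/K$. We use Theorem 1 with $\epsilon=1$. For every $t\ge1$, the term $j=K$ of (3) gives

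$$J_S(t\boldsymbol E)\ge1/(Ct\,16^K).$$

Assigning all the energy of class $K$ to layer $K-1$ gives $V_{K-1}=4^K/K$, and so $\Gamma(\boldsymbol E)\ge4^K$. With energies $2\boldsymbol E$, the AV thus obtains an estimate $\hat S$ of distortion at most $C4^{-K}$, which it broadcasts.

Sensor $m$ then sends $\sqrt{E_m}(U_m-\beta_m\hat S)$, at an energy cost of at most $CE_m$. Adding back the known term, the AV obtains $\sum_ma_mU_m+Z$, whose SNR is $K16^K/2$. So, for a universal constant $t$, feedback attains distortion $2/(K16^K)$ with energies $t\boldsymbol E$. ∎

### B. Field Reconstruction

Define

$$\hat J_F(\boldsymbol E)=\sum_{m=1}^M\gamma_m\Big(1+\frac{s_m}{\Gamma(\boldsymbol E)}\Big)e^{-\alpha_m^2E_m}.$$

**Theorem 3.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all networks, energies and weights,*

$$C_\epsilon^{-1}\hat J_F((1+\epsilon)\boldsymbol E)\le J_F(\boldsymbol E)\le C_\epsilon\,\hat J_F(\boldsymbol E/(2+\epsilon)).$$

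*The codes that attain the upper bound do not depend on the weights $\gamma_m$.*

*Proof:* Write $J_S=J_S(\boldsymbol E)$. Given $S$ and all the other observations, $Y$ carries at most $Na_m^2/2$ nats about $W_m$. Hence $D_m\ge e^{-a_m^2}$. Also, $\hat U_m/\beta_m$ is an estimate of $S$, so $s_mJ_S\le2D_m+2$. Use the first bound if $s_mJ_S<4$, and the second otherwise. In both cases,

$$D_m\ge\tfrac15(1+s_mJ_S)e^{-a_m^2}.$$

Theorem 1 then gives the lower bound.

For the upper bound, repeat the SR code of Theorem 1 over many blocks, with energies $(1+\epsilon)\boldsymbol E$. Then $\beta_m\hat S$ estimates $U_m$ with distortion at most $d_m=2+Cs_m/\Gamma(\boldsymbol E)$. With a further energy $E_m$ on a private subchannel, sensor $m$ can send any rate below $a_m^2/2$ nats per sample.

We use Wyner's theorem on coding with side information [16]. For i.i.d. pairs $(U_m,\hat S)$ with finite second moments, and a test channel from $U_m$ to $O$, any rate above $I(U_m;O|\hat S)$ per block achieves the mean squared error of estimating $U_m$ from $(O,\hat S)$. Let $O$ be $U_m$ plus Gaussian noise of variance $\tau$. Per sample, the required rate is at most $\frac12\log(1+d_m/\tau)$, and linear estimation gives distortion at most $d_m/(1+d_m/\tau)$. Thus $D_m$ can be made to approach $d_me^{-a_m^2}$ or less, for all $m$ at once, with energies $(2+\epsilon)\boldsymbol E$. ∎

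## IV. PATH PLANNING

A *tour* is a finite set of stops $p$, fixed in advance, with gains $\alpha_{mp}\ge0$. At stop $p$, the AV receives $Y_p=\sum_m\alpha_{mp}X_{mp}+Z_p$, over any number of channel uses and with independent noise. Each $X_{mp}$ is a function of $U_m$, and $\sum_p\|X_{mp}\|^2\le NE_m$. The AV decodes after the last stop. We again write $J_S(\boldsymbol E)$ for the optimal distortion.

Call $\boldsymbol\alpha$ a *virtual position* if $\alpha_m^2=\sum_pw_p^2\alpha_{mp}^2$ for all $m$, for some unit vector $w\ge0$. In other words, its power gains lie in the convex hull of those of the stops. Define $\Gamma(\boldsymbol E)$ for the tour by (1)–(3), with each $\Phi_c$ and each $V_l$ maximized separately over virtual positions.

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all networks, energies and tours,*

$$\frac1{C_\epsilon K\,\Gamma((1+\epsilon)\boldsymbol E)}\le J_S(\boldsymbol E)\le\frac{C_\epsilon}{\Gamma(\boldsymbol E/(1+\epsilon))}.$$

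*Here $K$ is the smaller of $1+\log_4(1/J_S(\boldsymbol E))$ and the number of nonempty classes.*

*Proof:* **Upper bound.** Any subchannel can emulate any virtual position. Sensor $m$ sends $(w_p\alpha_{mp}/\alpha_m)X_m$ at stop $p$, or nothing if $\alpha_m=0$, and the AV forms $\sum_pw_pY_p$. This uses the same energy, and yields gains $\alpha_m$ and unit noise.

Each class sends (10) from its best virtual position. Let $\boldsymbol\alpha^{(l)}$ be the best virtual position for layer $l$. Digital stage $i$ uses the power gains $\alpha_m^2=\sum_l\pi_l(\alpha_m^{(l)})^2$, where $\pi_l=\vartheta_{li}V_l/b_i$. By the Cauchy–Schwarz inequality,

$$\sum_m\alpha_m\sqrt{e_m^i}\ge\sum_l\sqrt{\pi_l\vartheta_{li}V_l}=\sqrt{b_i}.$$

This is (11), and the rest of the construction is unchanged.

**Lower bound.** Fix a code with distortion $D\le1$, and put $a_{mp}=\alpha_{mp}\|X_{mp}\|/\sqrt N$. Regard the stops as one channel, on which the received signal of sensor $m$ is $X_m=(\alpha_{mp}X_{mp})_p$. For each class, let $v\ge0$ minimize

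$$\Psi(v)=\sum_{m\in\mathcal C_c}(\beta_m-v_m)^2+\sum_p\Big(\sum_{m\in\mathcal C_c}a_{mp}v_m\Big)^2.$$

Write $\sum_ma_{mp}v_m=\lambda w_p$, with $w\ge0$ a unit vector, and put $\bar a_m=\sum_pw_pa_{mp}$. At $v$, the convex function in Lemma 1(a), with amplitudes $\bar a_m$, has the same value and gradient as $\Psi$. So $v$ minimizes it too. Since $\bar a_m^2\le E_m\sum_pw_p^2\alpha_{mp}^2$, we obtain $\Psi(v)\le\Phi_c$.

Let $\mathcal A_c=\{m\in\mathcal C_c:v_m\le\beta_m/2\}$ and $\mathcal B_c=\mathcal C_c\setminus\mathcal A_c$. Then

$$s_{\mathcal A_c}\le4\Phi_c,\qquad\sum_p\Big(\sum_{m\in\mathcal B_c}\beta_ma_{mp}\Big)^2\le4\Phi_c.$$

Suppose that $4^j\le1/D$, so that at most $K$ classes $c\le j$ are nonempty. Then $\varphi_p=\sum_{m\in\mathcal B_{\le j}}\beta_ma_{mp}$ satisfies $\sum_p\varphi_p^2\le4KQ_j$. This has two consequences.

First, Bessel's inequality and (13) below give $\|\nabla\mu_{\mathcal M}\|^2\le N\sum_p\varphi_p^2$ for all $\mathcal M\subseteq\mathcal B_{\le j}$.

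Second, divide the noise $Z_1$ at stop $p$ among the sensors of $\mathcal B_{\le j}$, in independent parts of variances $\eta\beta_ma_{mp}/\varphi_p$. Reveal each signal plus its own part. Fisher information adds over conditionally independent observations, and does not increase under processing. So, by (17) below, the Fisher information of $X_{\mathcal B_{\le j}}+Z_1$ is at most $N\sum_p\varphi_p^2/\eta$.

Now define $\mathcal G_j$ with $KQ_j$ in place of $Q_j$. The first consequence gives (5). The second, with (16) below, gives the conclusion of Lemma 3. The lower-bound proof of Theorem 1 therefore applies with $\kappa_j=\log(1/(DKQ_j))$. It uses only levels with $\kappa_j\ge1$, and these satisfy $4^j\le1/D$.

It remains to check (7). Apply the orthogonal decomposition to each transmitted signal $X_{mp}$. Let $Ne_{mpl}$ be the squared norm of its piece in layer $l$, and set $e_{ml}=\sum_pe_{mpl}$. For a suitable unit vector $w\ge0$,

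$$\sum_p\Big(\sum_m\alpha_{mp}\sqrt{e_{mpl}}\Big)^2=\Big(\sum_{m,p}w_p\alpha_{mp}\sqrt{e_{mpl}}\Big)^2\le V_l,$$

by the Cauchy–Schwarz inequality. This proves (7). ∎

**Corollary 1.** *For every $\epsilon\in(0,1]$, and all networks, energies and tours,*

$$\Big|\log\frac1{J_S(\boldsymbol E)}-\log\Gamma(\boldsymbol E)\Big|\le\epsilon\log\Gamma(\boldsymbol E)+C_\epsilon. \tag{12}$$

*Proof:* For $t\ge1$, multiplying the energies by $t$ multiplies each $Q_j$ by at most $t$, and each $V_l$ by $t$. Since $Q_j\ge1$, it follows that $\Gamma(t\boldsymbol E)\le t\,\Gamma(\boldsymbol E)^t$. Also, $\log K\le\epsilon\log(1/J_S)+C$. Insert both bounds into Theorem 4 and rename $\epsilon$. ∎

**Remark 2.** *Consider any family of feasible tours, such as those that obey a length limit. By (12), a tour that maximizes $\Gamma$ attains at least $(1-\epsilon)$ times the best value of $\log(1/J_S)$ in the family, less a constant that depends only on $\epsilon$. If all sensors lie in a bounded number of classes, then $K$ is bounded, and Theorem 4 is a constant-factor result like Theorem 1.*

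## V. CONCLUSIONS

We have given an explicit metric for Gaussian sensor networks with unlimited bandwidth and no feedback. At one position, it equals the optimal SR distortion up to a universal constant and an arbitrarily small relative change in energy. It also yields an approximate FR metric, and it gives the SR distortion exponent of every tour. The metric shows how each sensor should be used. Digits that several sensors can resolve should be sent by all of them coherently, and finer digits should be obtained by averaging within classes.

Several questions remain open. We have not characterized the distortion with one channel use per sample. We also do not know a constant-factor metric for tours with many classes, or whether the factor $2+\epsilon$ for FR can be reduced by a refined metric.

## APPENDIX A
## AMPLIFY-AND-FORWARD WITHIN A CLASS

**Lemma 1.** *Fix a class $c$, and let unrestricted sums run over $m\in\mathcal C_c$.*

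*(a) We have $\Phi_c=\min_{v\ge0}\big[\sum(\beta_m-v_m)^2+(\sum a_mv_m)^2\big]$.*

*(b) There is a partition $\mathcal C_c=\mathcal A_c\cup\mathcal B_c$ with*

$$s_{\mathcal A_c}\le4\Phi_c,\qquad\sum_{m\in\mathcal B_c}\beta_ma_m\le2\sqrt{\Phi_c},\qquad\sum_{m\in\mathcal B_c}a_m^2\le1.$$

*(c) For every $w\ge1$, some $\mathcal M\subseteq\mathcal B_c$ satisfies $s_{\mathcal M}\le4w\Phi_c$ and $\sum_{m\in\mathcal B_c\setminus\mathcal M}a_m^2\le1/w$.*

*Proof:* If all $a_m$ vanish, take $\mathcal A_c=\mathcal M=\emptyset$. Otherwise, for feasible $t$ and $v\ge0$,

$$\sum\beta_mt_m\le\sum(\beta_m-v_m)t_m+\sum a_mv_m.$$

The Cauchy–Schwarz inequality shows that $\Phi_c$ is at most the minimum in (a).

Let $\lambda>0$ solve $\lambda=\sum a_m(\beta_m-\lambda a_m)_+$. Put $v_m=(\beta_m-\lambda a_m)_+$ and $t_m=\min(a_m,\beta_m/\lambda)$. Then $\beta_m=v_m+\lambda t_m$ and $\sum v_mt_m=\lambda$. Both the ratio in (1) and the objective in (a) equal $\lambda^2(1+\sum t_m^2)$. This proves (a), and shows that

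$$\Phi_c=\lambda^2+\sum\min(\beta_m,\lambda a_m)^2.$$

Let $\mathcal A_c=\{m:2\lambda a_m\ge\beta_m\}$, so that $s_{\mathcal A_c}\le4\Phi_c$. On $\mathcal B_c$ we have $\beta_m\le2v_m$, and so $\sum_{\mathcal B_c}\beta_ma_m\le2\lambda$. There we also have $a_m\le\beta_m/(2\lambda)$, which completes (b).

For (c), take $\mathcal M=\{m\in\mathcal B_c:2w\lambda a_m\ge\beta_m\}$. Then $s_m\le2w\lambda\beta_ma_m$ on $\mathcal M$, and $a_m^2\le\beta_ma_m/(2w\lambda)$ on $\mathcal B_c\setminus\mathcal M$. Summing gives both bounds. ∎

## APPENDIX B
## ORTHOGONALITY ACROSS CLASSES

We regard the gradient of $\mu_m$ as an $N\times n$ matrix. Differentiating the Gaussian density of $U_m$ given $S$ yields

$$\nabla\mu_m(S)=\beta_m\,\mathbb E[W_mX_m^T\,|\,S]. \tag{13}$$

**Lemma 2.** *Fix $j$ and sets $\mathcal M_c\subseteq\mathcal B_c$ for $c\le j$.*

*(a) We have $\|\sum_{c\le j}\nabla\mu_{\mathcal M_c}\|^2\le64NQ_j$.*

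*(b) Let $A$ be a bounded $N\times n$ matrix function of $S$, and let $\theta_d=2^{d/4}\theta_0$ with $\theta_0>0$. Obtain $A^{[d]}$ from $A$ by setting to zero all singular values above $\theta_d$. Then*

$$\sum_{c\le j}\langle A^{[j-c]},\nabla\mu_{\mathcal M_c}\rangle\le52\,\|A\|\sqrt{NQ_j}.$$

*Proof:* Let $P_t$ be the Ornstein–Uhlenbeck semigroup on functions of $S$. Define

$$R_{-1}=0,\qquad R_c=\int_0^\infty4^ce^{-(4^c+1)t}P_t\,dt,\qquad L_c=R_c-R_{c-1}.$$

Each $R_c$ is a self-adjoint averaging operator of total mass at most one. For $c\ge0$, it multiplies the Hermite component of degree $k-1$ by $4^c/(4^c+k)$. Hence the $L_c$ are positive, and $\sum_{c\le j}L_c=R_j\le1$.

Let $X_m^{(k)}$ be the Hermite component of degree $k$ of $X_m$, as a function of the standardized $U_m$. Put $\rho_m^2=s_m/(1+s_m)$. By Mehler's formula, the component of degree $k-1$ of $\nabla\mu_m$ has squared norm $k\rho_m^{2k}\|X_m^{(k)}\|^2$. We compare $k\rho_m^{2k}$ with the multiplier $\ell$ of $L_c$ at this degree, for $m\in\mathcal C_c$.

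- If $c=0$, then $k\rho_m^{2k}/\ell\le s_mk(k+1)2^{1-k}\le3s_m$.
- If $c\ge1$, put $x=k/4^c$. Then $\ell\ge\frac34x/(1+x)^2$ and $\rho_m^{2k}\le2^{-x}$. Thus $k\rho_m^{2k}/\ell\le\frac43\,4^c(1+x)^22^{-x}\le16s_m$.

Consequently $\|L_c^{-1/2}\nabla\mu_m\|\le4\beta_ma_m\sqrt N$. By Lemma 1(b), $\|L_c^{-1/2}\nabla\mu_{\mathcal M_c}\|\le8\sqrt{N\Phi_c}$. For any square-integrable matrix functions $B_c$, the Cauchy–Schwarz inequality now gives

$$\Big|\sum_{c\le j}\langle B_c,\nabla\mu_{\mathcal M_c}\rangle\Big|\le8\sqrt{NQ_j}\,\Big(\sum_{c\le j}\langle B_c,L_cB_c\rangle\Big)^{1/2}. \tag{14}$$

Taking all $B_c$ equal proves (a).

For (b), let $A_i$ be the part of $A$ with singular values in $(\theta_i,\theta_{i+1}]$. Put $B_c=A-A^{[j-c]}=\sum_{i\ge j-c}A_i$. Then

$$\sum_{c\le j}\langle B_c,L_cB_c\rangle=\sum_{i,i'\ge0}\Big\langle\sum_{c=(j-\min(i,i'))_+}^{j}L_cA_i,\ A_{i'}\Big\rangle. \tag{15}$$

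The inner sum of the $L_c$ telescopes to a difference of two averaging operators. Applied to $A_i$, it therefore produces matrices of operator norm at most $2\theta_{i+1}$. The expected nuclear norm of $A_{i'}$ is at most $\|A_{i'}\|^2/\theta_{i'}$. By symmetry in $i$ and $i'$, (15) is at most

$$4\sum_{i'}\|A_{i'}\|^2\sum_{i\le i'}\frac{\theta_{i+1}}{\theta_{i'}}\le30\|A\|^2.$$

Apply (14) once with these $B_c$ and once with $B_c=A$. Since $8(1+\sqrt{30})\le52$, part (b) follows. ∎

## APPENDIX C
## INFORMATION CARRIED BY WEAK SENSORS

Let $O$ be generated from $(U_m)_{m\in\mathcal M}$ and independent noise. The trace of its Fisher information about $S$, averaged over $S$, is

$$\mathcal F(O)=\Big\|\mathbb E\Big[\sum_{m\in\mathcal M}\beta_mW_m\,\Big|\,O,S\Big]\Big\|^2.$$

We use two standard facts. The logarithmic Sobolev inequality [14] states that $\mathrm{Ent}(f)\le\frac1{2q}\mathbb E\,|\nabla f|^2/f$ under a Gaussian law of covariance $I_N/q$. Apply it to the likelihood of $O$. If $\mathcal M$ is disjoint from $\mathcal A_{\le j}$, this gives

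$$I(S;O|\mathcal G_j)\le\mathcal F(O)/(2q_j). \tag{16}$$

Also, the Gaussian rate-distortion bound and $-\log(1-x)\ge x$ give (see also [15])

$$\|\mathbb E[W_m|O,S]\|^2\le2I(W_m;O|S). \tag{17}$$

If $O$ is $X_m$ plus white Gaussian noise of variance $\nu$, the right side of (17) is at most $\|X_m\|^2/\nu$.

**Lemma 3.** *If $Z_1$ is independent white Gaussian noise of variance $\eta$, then $I(S;X_{\mathcal B_{\le j}}+Z_1|\mathcal G_j)\le CN$ for every $j$.*

*Proof:* Throughout, $d=j-c$. Let $\mathcal M_c$ be the set in Lemma 1(c) with $w=2^{d/2}$. Put $\mathcal M=\bigcup_{c\le j}\mathcal M_c$ and $\mathcal M'=\mathcal B_{\le j}\setminus\mathcal M$. Divide $Z_1$ into two independent halves, one for each of these two sets. As before, it suffices to bound the two informations separately.

The set $\mathcal M'$ has small total energy. By conditional independence and (5),

$$\|(1-\mathbb E_j)X_{\mathcal M'}\|^2\le N\sum_{d\ge0}2^{-d/2}+64N.$$

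The capacity bound shows that this set contributes at most $CN$ nats.

For $\mathcal M$, rescale the signals so that the noise has unit variance. This multiplies each $a_m$ by $\sqrt{2/\eta}$ and only changes constants below, so we omit the factor. Let $O=X_{\mathcal M}+Z$. By (16), it suffices to prove that

$$\mathcal F(O)\le CNQ_j. \tag{18}$$

Define

$$T_c=\sum_{m\in\mathcal M_c}\beta_mW_m,\qquad F=\mathbb E\Big[\sum_{c\le j}T_c\,\Big|\,O,S\Big],\qquad A=\mathbb E[FZ^T|S].$$

Then $\mathcal F(O)=\|F\|^2=\sum_c\langle F,T_c\rangle$ and $\mathbb E[F|S]=0$. Bessel's inequality gives $\|A\|\le\|F\|$, and the operator norm of $A$ is at most $\sqrt{s_{\mathcal M}}$.

*Step 1: Removing large singular values.* Let $\theta_d=4\cdot2^{d/4}\sqrt{Q_j}$. Let $\Pi_d(S)$ project onto the left singular vectors of $A$ whose singular values exceed $\theta_d$. Its expected rank is at most $\|F\|^2/\theta_d^2$. Given $S$, the vectors $\Pi_dT_c$ are independent and centered. Hence

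$$\Big\|\sum_c\Pi_dT_c\Big\|^2\le\sum_c\frac{s_{\mathcal M_c}}{\theta_d^2}\|F\|^2\le\sum_c\frac{\Phi_c}{4Q_j}\|F\|^2\le\frac{\|F\|^2}4.$$

With $F_c=(I_N-\Pi_d)F$, it follows that

$$\tfrac12\|F\|^2\le\sum_c\langle F_c,T_c\rangle. \tag{19}$$

*Step 2: The response to one sensor is almost linear.* Note that $\mathbb E[F_cZ^T|S]=A^{[d]}$, in the notation of Lemma 2. So

$$\mathbb E[F_c|S,Z]=A^{[d]}Z+H_c,$$

where $H_c$ has only Hermite degrees at least two in $Z$, and $\|H_c\|\le\|F\|$. For $m\in\mathcal M_c$, put

$$F_{cm}=\mathbb E[F_c|S,Z,W_m]-\mathbb E[F_c|S,Z].$$

These are orthogonal pieces of $F_c$, so $\sum_m\|F_{cm}\|^2\le\|F\|^2$.

Fix $m\in\mathcal M_c$. Write $Z=Z'+Z''$, with independent parts of variances $\nu=2^{-d}$ and $1-\nu$. Let

$$O_m=X_m+Z',\qquad f=\mathbb E[F_c|S,W_m,Z'].$$

Given $S$, the output $O$ is $O_m$ plus a vector independent of $(W_m,Z')$. Therefore $f$ is a function of $(S,O_m)$. On the other hand,

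$$f-A^{[d]}O_m=\mathbb E[F_{cm}|S,W_m,Z']+\mathbb E[H_c|S,Z']-A^{[d]}X_m.$$

Conditioning on $Z'$ multiplies the norm of a Hermite component of degree $k$ by $\nu^{k/2}$. Hence

$$\|f-A^{[d]}O_m\|\le\|F_{cm}\|+\nu\|F\|+\theta_da_m\sqrt N.$$

Since $f-A^{[d]}O_m$ is a function of $(S,O_m)$,

$$\langle F_c,W_m\rangle=\langle A^{[d]}X_m,W_m\rangle+\langle f-A^{[d]}O_m,\ \mathbb E[W_m|O_m,S]\rangle.$$

Using (13) for the first term and (17) for the second, we obtain

$$\beta_m\langle F_c,W_m\rangle\le\langle A^{[d]},\nabla\mu_m\rangle+\beta_ma_m\sqrt{N/\nu}\,\big(\|F_{cm}\|+\nu\|F\|+\theta_da_m\sqrt N\big). \tag{20}$$

*Step 3: Summation.* On $\mathcal M_c$ we have $\beta_m\le2^c\le2^{-d}\sqrt{Q_j}$. Lemma 1(b) gives $\sum a_m^2\le1$ and $\sum\beta_ma_m\le2\sqrt{Q_j}$. So the error terms in (20) sum over $m\in\mathcal M_c$ to at most

$$3\cdot2^{-d/2}\sqrt{NQ_j}\,\|F\|+4\cdot2^{-d/4}NQ_j.$$

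These bounds are summable in $d$. By Lemma 2(b), the main terms of (20) sum over all classes to at most $52\|F\|\sqrt{NQ_j}$. Thus (19) gives

$$\|F\|^2\le C\sqrt{NQ_j}\,\|F\|+CNQ_j,$$

which implies (18). ∎

## APPENDIX D
## ESTIMATION FROM SUPERPOSED PULSES

**Lemma 4.** *Consider one source coordinate, with value $x$, sent by the signals (10). Fix $j$ and $0<h\le2^{-j}$, and let $z_0$ be a point of $h\mathbb Z$ nearest to $x$. There is a score $\Lambda(z)$, computed from the outputs of the classes $c\le j$, such that for every $z$ with $|z-z_0|\ge2h$,*

$$\Pr\big(\Lambda(z)\ge\Lambda(z_0)\,\big|\,x\big)\le\exp\Big(-\frac{h^2}C\sum_{c\le j}\Phi_c\Big).$$

*Proof:* Let $Y_c$ be the output of class $c$. Put

$$\tau_c=2^{-c}\sum_{m\in\mathcal C_c}\beta_mt_m,\qquad n_c=1+\sum_{m\in\mathcal C_c}t_m^2,$$

so that $\tau_c^2/n_c=4^{-c}\Phi_c$. Define

$$\Lambda_0(z)=zY_0-\sqrt\eta\,\tau_0z^2/2,\qquad\Lambda_c(z)=Y_c\cdot\psi_{2^{-c}}(z)\quad(c\ge1),$$

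and let $\Lambda=\sum_{c\le j}(\tau_c/n_c)\Lambda_c$.

Write $\delta=|z-z_0|$. Put $\zeta_0=\delta$, and $\zeta_c=\min(1,2^c\delta)$ for $c\ge1$. Since $|x-z_0|\le h/2\le\delta/4$, we have

$$(x-z)^2-(x-z_0)^2\ge\delta^2/2.$$

We claim that, given $x$, the difference $\Lambda_c(z_0)-\Lambda_c(z)$ has mean at least $\tau_c\zeta_c^2/C$, and is sub-Gaussian with variance parameter $2n_c\zeta_c^2$. For $c=0$ the difference is Gaussian, and the claim is immediate.

For $c\ge1$, the squared norm of $\psi_{2^{-c}}(z_0)-\psi_{2^{-c}}(z)$ is at most $2\zeta_c^2$. Hoeffding's lemma then gives the variance parameter. For the mean, let $\varrho=1+4^c/s_m\in[2,5)$. A Gaussian integral gives

$$\mathbb E\big[\psi_{2^{-c}}(\tilde U_m)\cdot\psi_{2^{-c}}(z)\,\big|\,x\big]=\varrho^{-1/2}\exp\big(-4^c(x-z)^2/(2\varrho)\big).$$

As $2^c|x-z_0|\le1/2$, the value at $z_0$ exceeds the value at $z$ by at least

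$$5^{-1/2}e^{-1/16}\big(1-e^{-4^c\delta^2/20}\big)\ge\zeta_c^2/C.$$

Since $\sum_{m\in\mathcal C_c}t_m\ge\tau_c$, the claim follows.

The classes are independent given $x$. Hence $\Lambda(z_0)-\Lambda(z)$ has mean at least $\Sigma/C$ and variance parameter $2\Sigma$, where

$$\Sigma=\sum_{c\le j}\Phi_c\,4^{-c}\zeta_c^2\ge h^2\sum_{c\le j}\Phi_c.$$

The sub-Gaussian tail bound completes the proof. ∎

## REFERENCES

[1] E. Akyol and U. Mitra, "Power-distortion metrics for path planning over Gaussian sensor networks," arXiv:1602.06375, 2016.

[2] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428, 2015.

[4] J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. Goldsmith, "Linear coherent decentralized estimation," *IEEE Trans. Signal Process.*, vol. 56, 2008.

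[5] S. Wei, R. Kannan, S. Iyengar, and N. S. Rao, "Energy efficient estimation of Gaussian sources over inhomogeneous Gaussian MAC channels," arXiv:0709.4035, 2007.

[6] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor, and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] N. Jiang, Y. Yang, A. Høst-Madsen, and Z. Xiong, "On the minimum energy of sending correlated sources over the Gaussian MAC," arXiv:1301.1061, 2013.

[8] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*. Wiley, 1965.

[9] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[10] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, 1973.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

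[12] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[13] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton Univ. Press, 1970.

[14] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[15] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *Proc. IEEE Int. Symp. Inf. Theory*, 2021.

[16] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Inf. Control*, vol. 38, 1978.
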